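\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{teo}{Theorem}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{ejem}[teo]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EV}{\operatorname{EV}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp block size thresholds for random matrices with cyclic monotone entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study selfadjoint polynomials in bounded $m\times m$ arrays of $n\times n$ blocks, each array being either uniformly compact or rotated blockwise by a common Haar unitary. The cyclic monotone eigenvalue formula of Arizmendi and Celestino is asymptotically correct for all such data exactly when $m=o(n)$. It is the case $k=1$ of an explicit model with at most $k$ bosons, which gives the spectrum for all data exactly when $m=o(n^k)$. Some choice of $k=k(n)$ does so exactly when $\log m=o(n)$.
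\end{abstract}

\section{Introduction}

Since the work of Voiculescu \cite{Voi}, notions of non-commutative independence have served as rules for computing the spectra of large random matrices. For matrices with a compact limit, the rule is the cyclic monotone independence of Collins, Hasebe and Sakuma \cite{CHS}, which grew out of a formula of Shlyakhtenko \cite{Shl}.

Arizmendi and Celestino \cite{AC} observed that this rule becomes easy to use once it is applied to matrices. If the entries of the square matrices $A_i$ are trace class, and form a cyclically monotone pair with the entries of the matrices $B_i$, then the nonzero eigenvalues satisfy
\begin{equation}\label{AC}
\EV(B_0A_1B_1\cdots A_lB_l)=\EV\big(A_1B_1'\cdots A_l(B_lB_0)'\big),
\end{equation}
where $B'$ is obtained from $B$ by replacing each entry with its expectation. The size of the matrices plays no role in \eqref{AC}. However, the passage to $n\times n$ random entries goes through \cite{CHS}, where the number of entries is fixed. In this paper we determine how fast that number may grow, and what takes the place of \eqref{AC} when it grows faster.

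Let $X$ be the upper left $m\times m$ array of blocks of a fixed selfadjoint polynomial $P(A,UBU^*)$. Here $A$ and $B$ are tuples of deterministic Hermitian contractions made of $n\times n$ blocks, the blocks of $A$ are uniformly compact, and the Haar unitary $U$ conjugates each block of $B$. We call such data \emph{admissible}; see Definition \ref{data}. In Definition \ref{model} we construct deterministic matrices $X_0,X_1,X_2,\ldots$, where $X_j$ acts on a space of $j$ bosons. The matrix $X_0$ is obtained by setting $A=0$, and $X_1$ is the cyclic monotone prediction. Put $\Sigma_k=\spec(X_0)\cup\cdots\cup\spec(X_k)$.

\begin{teo}\label{main}
Let $m=m(n)$ be given. Call a sequence of positive integers $k=k(n)$ \emph{sufficient} if, for all admissible data with this $m$, the Hausdorff distance between $\spec(X)$ and $\Sigma_k$ tends to zero almost surely.
\begin{enumerate}
\item A constant $k$ is sufficient if and only if $m=o(n^k)$. In particular, the cyclic monotone prediction is correct for all admissible data if and only if $m=o(n)$.
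\item A sufficient sequence exists if and only if $\log m=o(n)$.
\item Suppose that $\log m=o(n)$ and that $\kappa=\max\{j:\binom{n+j-1}{j}\le m\}$ tends to infinity. For every $\delta\in(0,1)$, the sequence $\lceil(1+\delta)\kappa\rceil$ is sufficient, and no sequence $k\le(1-\delta)\kappa$ is.
\end{enumerate}
All the counterexamples have the form $AUBU^*A$ with $A=\diag(a,\ldots,a)$, where $a$ is a projection of rank one.
\end{teo}

Below these thresholds we also obtain an exact formula for the number of eigenvalues above any point that stays away from $\Sigma_k$. When $m=o(n)$ and every monomial of $P$ contains a factor from $A$, the cyclic monotone prediction is correct eigenvalue by eigenvalue (Theorem \ref{upper}). Only the size of the corner is restricted. Thus the method of \cite{AC}, which reads a polynomial from the $(1,1)$ entry of a product, works for bounded factors with arbitrarily many blocks.

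The negative statements in Theorem \ref{main} concern the models $X_j$. At the first threshold we also prove an obstruction that involves no model: for $m$ as small as $cn$, no rule that uses a bounded number of moments of the blocks can give the largest eigenvalue (Proposition \ref{moments}).

Let us place these results among earlier ones. The limit theorems for discrete eigenvalues and outliers in \cite{CHS,AC,BBC,CDG,CFHLS} concern a fixed number of $n\times n$ matrices. Tensor models for cyclic monotone independence, of which $X_1$ is a version, appear in \cite{CLS,AHL}. Parraud \cite{Par1} compares Haar unitaries with free ones in the presence of deterministic block matrices, and obtains convergence of norms for up to about $n^{1/3}$ block rows. Strong convergence is known for far larger matrix coefficients \cite{BC,Par2,CGvH}, but these multiply a bounded number of $n\times n$ matrices. For general blocks the partial transpose intervenes. Its large norm on the flip operator is a classical obstruction, recalled for instance in \cite[Section 1.3]{Par2}, and it is among the flattenings that control the norm of a matrix chaos up to constant or logarithmic factors \cite{BLNvH}. To our knowledge, the thresholds $n^k$, the description of the spectrum between them, and the counting formula are new.

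Our proof writes a Gaussian matrix as the sum of a creation operator and a small annihilation operator, and expands in the latter. The terms of the expansion are identified through the construction of Araki and Woods \cite{AW}. Truncation of Fock space to few particles has been used for norm bounds in \cite{BKNPW}, and the passage from smooth traces to spectra and integer counts follows an idea of \cite{HT,HST}.

Section 2 fixes the setting and collects standard tools. Section 3 contains the models, the trace formula and the lower bounds. Section 4 gives applications and examples.

\section{Preliminaries}

\subsection{Cyclic Monotone Independence}

We write $\Tr$ for the trace, $\tr$ for the normalized trace and $E_{il}$ for matrix units. Identity factors in tensor products are usually omitted. We need the notion of \cite{CHS} only in finite dimension.

\begin{defi}
A pair $(\mathcal A,\mathcal B)$ of $*$-subalgebras of a matrix algebra, with $1\in\mathcal B$, is \emph{cyclically monotone} if
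$$\Tr(a_1b_1\cdots a_lb_l)=\Tr(a_1\cdots a_l)\tr(b_1)\cdots\tr(b_l)$$
for all $l\ge1$, $a_i\in\mathcal A$ and $b_i\in\mathcal B$.
\end{defi}

For a Hermitian matrix $X$, let $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ be its eigenvalues, and let $\#_x(X)$ be the number of them that exceed $x$. Put $\lambda_i^+(X)=\max(\lambda_i(X),0)$, with the value $0$ when $i$ exceeds the dimension, and $\lambda_i^-(X)=-\lambda_i^+(-X)$. We will often use Weyl's inequality $|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|$.

\subsection{Random Block Matrices}

\begin{defi}\label{data}
\emph{Admissible data} consist of a fixed selfadjoint polynomial $P$ in non-commuting selfadjoint variables $x_1,\ldots,x_p,y_1,\ldots,y_q$ and, for each $n$, of integers $N\ge m\ge1$ and $1\le r\le n$, together with deterministic Hermitian contractions
$$A_1,\ldots,A_p\in M_N(\C)\otimes M_r(\C),\qquad B_1,\ldots,B_q\in M_N(\C)\otimes M_n(\C).$$
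We require the uniform compactness condition
\begin{equation}\label{compact}
\lim_{\rho\to\infty}\limsup_{n\to\infty}\max_i\|A_i-Q_\rho A_iQ_\rho\|=0,
\end{equation}
where $Q_\rho$ projects onto the first $\min(\rho,r)$ coordinates of $\C^r$. We regard $M_r(\C)$ as a corner of $M_n(\C)$, let $U$ be a Haar unitary on $\C^n$, and put
$$X=[P(A,UBU^*)]_m\in M_m(\C)\otimes M_n(\C).$$
Here $[\,\cdot\,]_m$ denotes compression to the first $m$ coordinates of $\C^N$.
\end{defi}

Condition \eqref{compact} holds if $r$ is bounded. It also holds if $A_i=1_N\otimes a_i$, where $a_i$ is the $n\times n$ corner of a fixed compact operator. Non-Hermitian matrices are included through their real and imaginary parts. When $N$ grows the blocks have no limiting joint distribution, so we compare $X$ with deterministic matrices built for the same $n$.

The matrix $X$ is unitarily equivalent to $[P(VAV^*,B)]_m$, where $V$ consists of the first $r$ columns of $U^*$. We will also use the Gaussian version
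$$Y=[P(ZAZ^*,B)]_m,\qquad Z=n^{-1/2}(g_{i\alpha})_{i\le n,\,\alpha\le r},$$
where the $g_{i\alpha}$ are independent standard complex Gaussian variables.

Recall from \cite[Corollary 17]{MM} that a real function $F$ on the unitary group, which is $L$-Lipschitz for the Hilbert--Schmidt norm, satisfies
\begin{equation}\label{conc}
\mathbb P(|F(U)-\E F(U)|>\eps)\le2\exp(-c_0n\eps^2/L^2)
\end{equation}
with a universal constant $c_0>0$.

\begin{lem}\label{rigid}
Suppose that $r$ is constant and $\log m=o(n)$, and put $\mu_i=\E\lambda_i(X)$. For every $\eps>0$ there is $c>0$ such that, for large $n$,
$$\mathbb P\Big(\max_i|\lambda_i(X)-\mu_i|>\eps\Big)\le e^{-cn},\qquad \mathbb P\Big(\max_i|\lambda_i(Y)-\mu_i|>\eps\Big)\le e^{-cn}.$$
\end{lem}
\begin{proof}
Each $\lambda_i(X)$ is a Lipschitz function of $U$, with a constant depending only on $P$. The first bound follows from \eqref{conc} and a union bound over $mn=e^{o(n)}$ indices. The isometry $Z(Z^*Z)^{-1/2}$ has the law of $V$, and its distance to $Z$ is at most $\|Z^*Z-1\|$. By Cram\'er's theorem applied to the $r^2$ entries of $Z^*Z$, this norm exceeds any fixed positive number with exponentially small probability. The second bound now follows from the first and Weyl's inequality.
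\end{proof}

\subsection{Bosonic Fock Space}

We give each polynomial ring the inner product for which the monomials $z^\gamma$ are orthogonal and $\|z^\gamma\|^2=\gamma!$. The adjoint of multiplication by a variable is then the corresponding derivative. Let $H_j$ be the space of homogeneous polynomials of degree $j$ in $nr$ variables $z_{i\alpha}$, and let $H_j'$ be its copy in new variables $w_{i\alpha}$. Define the $n\times r$ matrices of operators
$$S=n^{-1/2}(z_{i\alpha})_{i,\alpha},\qquad T=n^{-1/2}(\partial_{w_{i\alpha}})_{i,\alpha}.$$

\begin{lem}\label{norms}
The map $S:\C^r\otimes H_j\to\C^n\otimes H_{j+1}$ has norm at most $\sqrt{1+j/n}$. The map $T:\C^r\otimes H_j'\to\C^n\otimes H_{j-1}'$ has norm at most $\sqrt{rj/n}$.
\end{lem}
\begin{proof}
A homogeneous polynomial $f$ of degree $j$ satisfies $\sum_{i,\alpha}\|\partial_{i\alpha}f\|^2=j\|f\|^2$. For $\xi=(\xi_\alpha)_{\alpha\le r}$, the commutation relations and the Cauchy--Schwarz inequality give
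$$\|S\xi\|^2=\|\xi\|^2+\frac1n\sum_{i,\alpha,\beta}\langle\partial_{i\beta}\xi_\alpha,\partial_{i\alpha}\xi_\beta\rangle\le\Big(1+\frac jn\Big)\|\xi\|^2.$$
Likewise $\|T\xi\|^2\le\frac rn\sum_{i,\alpha}\|\partial_{i\alpha}\xi_\alpha\|^2\le\frac{rj}n\|\xi\|^2$.
\end{proof}

The next lemma combines the Araki--Woods representation \cite{AW} with the Wiener--It\^o isomorphism.

\begin{lem}\label{double}
On $\C[z,w]$ put $c_{i\alpha}=z_{i\alpha}+\theta\partial_{w_{i\alpha}}$ and $\tilde c_{i\alpha}=\partial_{z_{i\alpha}}+\theta w_{i\alpha}$.
\begin{enumerate}
\item Let $0\le\theta<1$ and $t=\theta^2$. For every non-commutative polynomial $F$,
$$\langle1,F(c,\tilde c)1\rangle=(1-t)^{nr}\sum_{j\ge0}t^j\Tr_{H_j}F\big(\sqrt{1-t}\,z,\sqrt{1-t}\,\partial_z\big),$$
where $\Tr_{H_j}$ is the trace of the compression to $H_j$.
\item Let $\theta=1$. There is an isometry $J:\C[z,w]\to L^2(\mathbb P)$ with $J1=1$, $Jc_{i\alpha}=g_{i\alpha}J$ and $J\tilde c_{i\alpha}=\bar g_{i\alpha}J$. It sends polynomials of degree at most $d$ to polynomials of degree at most $d$ in $g,\bar g$.
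\end{enumerate}
\end{lem}
\begin{proof}
$1)$ The only nonzero commutators among these operators are $[\tilde c_{i\alpha},c_{i\alpha}]=1-t$, and the operators on the right side obey the same relations. So it is enough to take $F=\tilde c^{\gamma'}c^\gamma$. The left side is then $\langle z^{\gamma'},z^\gamma\rangle=\delta_{\gamma\gamma'}\gamma!$. The right side, computed in the basis of monomials, vanishes unless $\gamma=\gamma'$. In that case it factors over the variables, and a variable with exponent $l$ contributes $(1-t)^{l+1}\sum_jt^j(j+l)!/j!=l!$.

$2)$ Now all the operators commute and $\tilde c=c^*$. By induction on the degree, the vectors $\tilde c^{\gamma'}c^\gamma1$ with $|\gamma|+|\gamma'|\le d$ form a basis of the polynomials of degree at most $d$. Send them to $\bar g^{\gamma'}g^\gamma$. This map is isometric because $\E\,\bar g^{\gamma'}g^\gamma=\delta_{\gamma\gamma'}\gamma!=\langle1,\tilde c^{\gamma'}c^\gamma1\rangle$.
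\end{proof}

Finally, a real polynomial $f$ of degree at most $d$ in Gaussian variables satisfies $\|f\|_4\le3^{d/2}\|f\|_2$, by Nelson's hypercontractivity \cite[Chapter 5]{Jan}. For a polynomial $\psi$ of degree at most $d$ with values in a finite dimensional Hilbert space, the triangle inequality in $L^2$ applied to the squares of its real coordinates gives
\begin{equation}\label{hyper}
(\E\|\psi\|^4)^{1/2}\le3^d\,\E\|\psi\|^2.
\end{equation}

\section{Main Results}

\subsection{Models with Several Particles}

The models are obtained by putting $S$ in the place of the random isometry $V$.

\begin{defi}\label{model}
Let $A_i^{(j)}$ be the restriction of $SA_iS^*$ to $\C^N\otimes\C^n\otimes H_j$. The \emph{$j$-particle model} is the Hermitian matrix
$$X_j=[P(A^{(j)},B)]_m\quad\text{on }\C^m\otimes\C^n\otimes H_j.$$
We put $\Sigma_k=\bigcup_{j=0}^k\spec(X_j)$.
\end{defi}

Clearly $A_i^{(0)}=0$. On $\C^r\otimes H_0$ the map $S$ is an isometry, and $S^*bS=\tr(b)1_r$ for $b\in M_n(\C)$. Hence $a\mapsto SaS^*$ is a $*$-homomorphism that preserves $\Tr$, and the pair $(SM_r(\C)S^*,M_n(\C)\otimes1)$ is cyclically monotone on $\C^n\otimes H_1$. Thus $X_1$ is what one gets by declaring the blocks of $A$ and $B$ cyclically monotone while keeping their separate distributions. This is the matrix to which \eqref{AC} applies.

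All the positive statements in Theorem \ref{main} will follow from the next result.

\begin{teo}\label{upper}
Consider admissible data and positive integers $k=k(n)$ such that
\begin{equation}\label{range}
k\,m^{1/k}=o(n).
\end{equation}
Each of the following holds almost surely.
\begin{enumerate}
\item The Hausdorff distance between $\spec(X)$ and $\Sigma_k$ tends to zero.
\item If $x=x(n)$ is deterministic and $\liminf\dist(x,\Sigma_k)>0$, then for all large $n$
\begin{equation}\label{count}
\#_x(X)=\sum_{j=0}^k(-1)^{k-j}\binom{nr-1}{k-j}\#_x(X_j).
\end{equation}
\item If $k=1$ and $P(0,y)=0$, then $\sup_i|\lambda_i^\pm(X)-\lambda_i^\pm(X_1)|\to0$.
\end{enumerate}
\end{teo}

\subsection{A Trace Formula}

In this subsection $r$ is constant, and $C$ denotes constants that depend only on $P$ and $r$. Put $X_j(t)=[P((1-t)A^{(j)},B)]_m$ and
$$\T_k(f)=[t^k]\ (1-t)^{nr-1}\sum_{j=0}^kt^j\Tr f(X_j(t)),$$
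where $[t^k]$ denotes the $k$-th Taylor coefficient at $t=0$, whenever it exists.

\begin{prop}\label{trace}
Let $e_s(x)=e^{\ii sx}$. For all $1\le k\le n$ and $s\in\mathbb R$,
$$\big|\E\Tr e^{\ii sY}-\T_k(e_s)\big|\le(1+|s|)\,mn\left(\frac{C(k+|s|)^2}{kn}\right)^{k+1}.$$
\end{prop}

\begin{proof}
\emph{Step 1: an interpolation.} For $\theta\in\C$ define, on $\C^{mn}\otimes\C[z,w]$,
$$W(\theta)=\big[P\big((S+\theta T)A(S^*+\theta T^*),B\big)\big]_m=\sum_{a=0}^{2\deg P}\theta^aW_a.$$
Let $\Omega\xi=\xi\otimes1$ for $\xi\in\C^{mn}$. The entries of $S+\theta T$ and $S^*+\theta T^*$ are $n^{-1/2}c_{i\alpha}$ and $n^{-1/2}\tilde c_{i\alpha}$. So Lemma \ref{double} gives
\begin{equation}\label{inter}
JW(1)=YJ
\end{equation}
and, for $l\ge0$, $0\le\theta<1$ and $t=\theta^2$,
\begin{equation}\label{thermal}
\Tr\Omega^*W(\theta)^l\Omega=(1-t)^{nr}\sum_{j\ge0}t^j\Tr X_j(t)^l.
\end{equation}

Put $\K_d=\C^{mn}\otimes\bigoplus_{j\le d}H_j\otimes H_j'$. On the $j$-th summand, $W_0$ acts as $X_j\otimes1$. Each $W_a$ preserves the difference between the degrees in $z$ and in $w$, and each of its terms has exactly $a$ factors $T$ or $T^*$. Therefore
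\begin{equation}\label{levels}
W_a\K_j\subset\K_{j+a}.
\end{equation}
From now on let $d=2k+1$. Only degrees at most $d+2\deg P$ occur when $W_a$ is applied to $\K_d$, so Lemma \ref{norms} gives
\begin{equation}\label{Wa}
\|W_a|_{\K_d}\|\le C(k/n)^{a/2}.
\end{equation}

\emph{Step 2: truncation.} Let $\Pi$ be the orthogonal projection onto $\K_d$, and put
$$\widetilde W(\theta)=\Pi W(\theta)|_{\K_d},\qquad R=\frac{\sqrt{kn}}{k+|s|}.$$
For $|\theta|\le R$, \eqref{Wa} gives $\|\widetilde W(\theta)-\widetilde W(0)\|\le Ck/(k+|s|)$. Since $\widetilde W(0)$ is Hermitian, it follows that
\begin{equation}\label{exp}
\|e^{\ii\sigma\widetilde W(\theta)}\|\le e^{Ck}\qquad(|\theta|\le R,\ -|s|\le\sigma\le|s|).
\end{equation}
Consider the entire function $\phi(\theta)=\Tr\Omega^*e^{\ii s\widetilde W(\theta)}\Omega=\sum_a\phi_a\theta^a$. The trace is taken on $\C^{mn}$, so Cauchy's estimate gives
\begin{equation}\label{cauchy}
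|\phi_a|\le mn\,e^{Ck}R^{-a}.
\end{equation}

By \eqref{levels}, the coefficient of $\theta^a$ in $W(\theta)^l\Omega$ has range in $\K_a$. Hence $W(\theta)^l\Omega$ and $\widetilde W(\theta)^l\Omega$ agree modulo $\theta^{d+1}$. For fixed $n$ and $l$, the traces on the right of \eqref{thermal} grow polynomially in $j$, so the terms with $j>k$ contribute $O(\theta^{d+1})$ as $\theta\downarrow0$. Summing the exponential series, which converge locally uniformly, we see that $\phi$ has the same Taylor polynomial of degree $d$ as
$$(1-\theta^2)^{nr}\sum_{j=0}^k\theta^{2j}\Tr e^{\ii sX_j(\theta^2)}.$$
The sum of the coefficients of $1,t,\ldots,t^k$ in a power series $F(t)$ is $[t^k]F(t)/(1-t)$. Thus
\begin{equation}\label{taylor}
\T_k(e_s)=\sum_{a=0}^d\phi_a.
\end{equation}

\emph{Step 3: the remainder.} Since $d+1=2k+2$, we must bound the error by $(1+|s|)mn\,e^{Ck}R^{-d-1}$. If $R\le2$, then $R^{-a}\le(2/R)^{d+1}$ for $0\le a\le d$. The bound then follows from \eqref{cauchy}, \eqref{taylor} and $|\Tr e^{\ii sY}|\le mn$.

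Suppose that $R>2$. The same two formulas give
\begin{equation}\label{tail}
|\phi(1)-\T_k(e_s)|\le2mn\,e^{Ck}R^{-d-1}.
\end{equation}
For real $\sigma$ with $|\sigma|\le|s|$, consider the entire function
$$\Delta_\sigma(\theta)=(1-\Pi)W(\theta)e^{\ii\sigma\widetilde W(\theta)}\Omega.$$
It vanishes to order at least $d+1$ at zero by \eqref{levels}. Its norm is at most $Ce^{Ck}$ for $|\theta|\le R$, by \eqref{Wa} and \eqref{exp}. The Schwarz lemma gives $\|\Delta_\sigma(1)\|\le Ce^{Ck}R^{-d-1}$. For $\xi\in\C^{mn}$, \eqref{inter} shows that, at each value of the Gaussian variables,
$$\frac{d}{d\sigma}\Big(e^{\ii(s-\sigma)Y}Je^{\ii\sigma\widetilde W(1)}\Omega\xi\Big)=-\ii\,e^{\ii(s-\sigma)Y}J\Delta_\sigma(1)\xi.$$
Integrate from $0$ to $s$, take the inner product with $\xi$ and the expectation, and sum over an orthonormal basis. As $J$ is isometric and $e^{\ii(s-\sigma)Y}$ is unitary, we get
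$$|\phi(1)-\E\Tr e^{\ii sY}|\le C|s|\,mn\,e^{Ck}R^{-d-1}.$$
Together with \eqref{tail}, this proves the proposition.
\end{proof}

\subsection{Eigenvalues Below the Thresholds}

We now apply the trace formula to smoothed indicator functions.

\begin{proof}[Proof of Theorem \ref{upper}]
Since $\max(k,\log m)\le km^{1/k}$, condition \eqref{range} implies $k=o(n)$ and $\log m=o(n)$.

We first reduce to constant $r$. Suppose that all $A_i$ are supported on the first $\rho$ coordinates of $\C^r$, and let $\widehat X_j$ be the models computed with $\rho$ in place of $r$. Then $X_j=\bigoplus_{l\le j}\widehat X_l\otimes1$, where the identity acts on the homogeneous polynomials of degree $j-l$ in the $n(r-\rho)$ unused variables. So adding or deleting zero rows and columns changes neither $\Sigma_k$ nor the formal series $(1-t)^{nr}\sum_j\#_x(X_j)t^j$, which determines the right side of \eqref{count}. If $P(0,y)=0$, it does not change the nonzero eigenvalues of $X_1$ either.

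For general data, replacing $A_i$ by $Q_\rho A_iQ_\rho$ moves $X$ and all $X_j$ with $j\le n$ by at most $C\max_i\|A_i-Q_\rho A_iQ_\rho\|$ in norm. By Lemma \ref{norms}, this $C$ depends only on $P$. By \eqref{compact} and Weyl's inequality, parts 1 and 3 follow from the case of constant $r$ on letting $\rho\to\infty$. For part 2, take $\rho$ so large that the displacement is eventually less than $\frac14\min(1,\liminf\dist(x,\Sigma_k))$. By part 1, no eigenvalue of $X$ or of $X_0,\ldots,X_k$ then crosses $x$ for large $n$.

Assume now that $r$ is constant. Fix $0<\eps\le1$ and a constant $L$ such that $X,X_0,\ldots,X_k$ have norm at most $L-10$ for large $n$. Put $h=\eps/(2k+5)$, and let $\chi$ be the density of a sum of $2k+5$ independent uniform variables on $[-h,h]$. For $-L\le a<b\le L$ let $f_{a,b}=1_{[a,b]}*\chi$. This function takes values in $[0,1]$, equals $1$ on $[a+\eps,b-\eps]$, and vanishes outside $[a-\eps,b+\eps]$. We have
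$$|\hat f_{a,b}(s)|\le2L\max(1,h|s|)^{-2k-5},\qquad k+|s|\le\frac2h\max(1,h|s|).$$
It follows that $\int|\hat f_{a,b}(s)|(k+|s|)^{2k+3}ds\le(C_1k)^{2k+4}$, where $C_1$ depends on $L$ and $\eps$.

For fixed $n$, the first $k$ derivatives of $e^{\ii sX_j(t)}$ in $t$ are $O((1+|s|)^k)$ for real $t$ near zero. So Fourier inversion commutes with $\T_k$, and Proposition \ref{trace} gives
$$|\E\Tr f_{a,b}(Y)-\T_k(f_{a,b})|\le mn\Big(\frac C{kn}\Big)^{k+1}(C_1k)^{2k+4}\le\Big(\frac{C_2\,k\,m^{1/k}}n\Big)^k\longrightarrow0.$$
Write $\mu(I)=\#\{i:\mu_i\in I\}$, with $\mu_i$ as in Lemma \ref{rigid}. The exceptional event of that lemma contributes at most $mne^{-cn}=o(1)$ to the expected trace. Thus, for large $n$ and all $a,b$ as above,
\begin{equation}\label{sandwich}
\mu([a+2\eps,b-2\eps])-\tfrac12\le\T_k(f_{a,b})\le\mu([a-2\eps,b+2\eps])+\tfrac12.
\end{equation}
By Lemma \ref{rigid} and the Borel--Cantelli lemma, $\max_i|\lambda_i(X)-\mu_i|\to0$ almost surely. It remains to compare the numbers $\mu_i$ with the models.

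$1)$ Suppose that $\dist(\mu_i,\Sigma_k)>3\eps$, and take $a=\mu_i-2\eps$, $b=\mu_i+2\eps$. Then $f_{a,b}$ vanishes near $\Sigma_k$, so $\T_k(f_{a,b})=0$. This contradicts \eqref{sandwich}. Hence, for large $n$, every $\mu_i$ is within $3\eps$ of $\Sigma_k$.

Conversely, let $\lambda\in\Sigma_k$. There is a unit vector $\eta\in\K_k$ with $W_0\eta=\lambda\eta$. The polynomial $\psi=J\eta$ has degree at most $2k$ and $\E\|\psi\|^2=1$. By \eqref{inter} and \eqref{Wa},
$$\E\|(Y-\lambda)\psi\|^2=\|(W(1)-W_0)\eta\|^2\le Ck/n.$$
If $|\lambda-\mu_i|>2\eps$ for all $i$, then $\|(Y-\lambda)\psi\|\ge\eps\|\psi\|$ outside an event of probability at most $e^{-cn}$. The Cauchy--Schwarz inequality and \eqref{hyper} then give
$$Ck/n\ge\eps^2\big(1-9^ke^{-cn/2}\big).$$
This inequality does not involve $\lambda$, and it fails for large $n$ because $k=o(n)$. Since $\eps$ is arbitrary, part 1 follows.

$2)$ We may assume $|x|\le L-5$, since moving $x$ to this interval changes no count. Choose $\eps$ with $\dist(x,\Sigma_k)>6\eps$ for large $n$. Then $|x-\mu_i|>3\eps$ for all $i$. Near $\Sigma_k$, the function $f_{x,L}$ agrees with the indicator of $(x,\infty)$. So $\Tr f_{x,L}(X_j(t))=\#_x(X_j)$ for small $t$, and $\T_k(f_{x,L})$ is the integer on the right of \eqref{count}. By \eqref{sandwich}, it differs from the integer $\mu((x,\infty))$ by at most $1/2$. The two are therefore equal, and almost surely $\mu((x,\infty))=\#_x(X)$ for large $n$.

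$3)$ Here $X_0(t)=0$, so $\T_1(f_{a,L})=\Tr f_{a,L}(X_1)$ for $a>\eps$. If $\mu_i>3\eps$, the first inequality in \eqref{sandwich} with $a=\mu_i-2\eps$ and $b=L$ gives $\lambda_i(X_1)\ge\mu_i-3\eps$. If $\lambda_i(X_1)>3\eps$, the second inequality with $a=\lambda_i(X_1)-\eps$ gives $i\le mn$ and $\mu_i\ge\lambda_i(X_1)-3\eps$. So the positive parts differ by at most $3\eps$, uniformly in $i$. For the negative parts, replace $P$ by $-P$.
\end{proof}

\subsection{Lower Bounds}

Throughout this subsection $P=xyx$, $N=m$, $r=1$ and $A=1_m\otimes E_{11}$. Write $B=\sum_{i,l\le n}B_{il}\otimes E_{il}$ with $B_{il}\in M_m(\C)$, and let $u$ be the first column of $U^*$. The nonzero eigenvalues of $X$ are those of
$$u^*Bu=\sum_{i,l}\bar u_iu_lB_{il}\in M_m(\C).$$
We have $X_0=0$. For $j\ge1$, $S^*S=(n+j-1)/n$ on $H_{j-1}$, so the nonzero eigenvalues of $X_j=S(S^*BS)S^*$ are those of
\begin{equation}\label{reduced}
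\frac{n+j-1}{n}\cdot\frac1n\sum_{i,l}B_{il}\otimes\partial_{z_i}z_l\quad\text{on }\C^m\otimes H_{j-1}.
\end{equation}

One family of matrices gives all the negative statements in Theorem \ref{main}. Let $1\le\nu\le n$ and $\kappa\ge1$ satisfy $\binom{\nu+\kappa-1}{\kappa}\le m$. Identify a subspace of $\C^m$ with the homogeneous polynomials of degree $\kappa$ in variables $v_1,\ldots,v_\nu$, and put
$$B_{\nu,\kappa}=\frac1\kappa\sum_{i,l\le\nu}v_l\partial_{v_i}\otimes E_{il},$$
extended by zero. On $\operatorname{Sym}^\kappa(\C^\nu)\otimes\C^\nu$, this is the average of the $\kappa$ flips that exchange the last tensor factor with one of the others. In particular it is a Hermitian contraction.

\begin{prop}\label{family}
For $B=B_{\nu,\kappa}$, almost surely $\|X\|=\nu/n+o(1)$. On the other hand, for every $k\ge1$,
$$\max_{j\le k}\|X_j\|\le\Big(1+\frac kn\Big)\Big(\frac{k-1}{\kappa}\cdot\frac{\nu+\kappa+k}{n}+\frac1n\Big).$$
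\end{prop}
\begin{proof}
We have $u^*Bu=\kappa^{-1}(\sum_{l\le\nu}u_lv_l)(\sum_{i\le\nu}\bar u_i\partial_{v_i})$. A unitary change of variables turns this into
\begin{equation}\label{exact}
\Big(\sum_{i\le\nu}|u_i|^2\Big)\frac{v_1\partial_{v_1}}{\kappa}.
\end{equation}
Its norm is $\sum_{i\le\nu}|u_i|^2$, which is $\nu/n+o(1)$ almost surely by \eqref{conc}.

Put $\Lambda=\sum_{i\le\nu}\partial_{v_i}\partial_{z_i}$. The operator \eqref{reduced} equals
\begin{equation}\label{lap}
\frac{n+j-1}{n}\cdot\frac{\Lambda^*\Lambda+\kappa}{n\kappa},
\end{equation}
acting on polynomials of bidegree $(\kappa,j-1)$ in $(v,z)$. The commutation relations give
\begin{equation}\label{sl2}
\Lambda\Lambda^*=\Lambda^*\Lambda+\nu+\sum_{i\le\nu}(v_i\partial_{v_i}+z_i\partial_{z_i}).
\end{equation}
Let $\beta(a,b)$ be the norm of $\Lambda^*\Lambda$ in bidegree $(a,b)$. It vanishes if $ab=0$. Otherwise it equals the norm of $\Lambda\Lambda^*$ in bidegree $(a-1,b-1)$, so $\beta(a,b)\le\beta(a-1,b-1)+\nu+a+b$. By induction,
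\begin{equation}\label{beta}
\beta(a,b)\le b(\nu+a+b).
\end{equation}
Inserting this in \eqref{lap} proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Counterexamples need only be defined along a subsequence; for the other $n$ we take $B=0$.

$1)$ For constant $k$, condition \eqref{range} says that $m=o(n^k)$, so Theorem \ref{upper} gives sufficiency. Otherwise there is $\gamma\in(0,1]$ with $m\ge(\gamma n)^k$ along a subsequence. Take $\kappa=k$ and $\nu=\lfloor\gamma n\rfloor$, which is allowed since $\binom{\nu+k-1}{k}\le\nu^k$. By Proposition \ref{family}, $\|X\|\to\gamma$, whereas $\max_{j\le k}\|X_j\|\le\gamma(1-1/k)+o(1)$.

$2)$ If $\log m=o(n)$, then $k=1+\lfloor\log m\rfloor$ satisfies \eqref{range}. Otherwise, given any sequence $k$, there are $c>0$ and a subsequence along which $\log m\ge cn$ and either $k=o(n)$ or $k\ge cn$.

In the first case take $\nu=n$ and $\kappa=2k$. This is allowed for large $n$, because $\binom{n+2k-1}{2k}=e^{o(n)}$. Then $\|X\|=1$ and $\max_{j\le k}\|X_j\|\le1/2+o(1)$. In the second case take $\nu=\kappa=1$. Then $\|X\|\to0$, while applying \eqref{lap} to $v_1z_1^{k-1}$ shows that $\|X_k\|\ge k/n\ge c$.

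$3)$ Since $\binom{n+j-1}{j}\ge2^j$ for $j\le n/2$, the hypothesis $\log m=o(n)$ gives $\kappa=o(n)$. By maximality, $m<\binom{n+\kappa}{\kappa+1}\le(2en/\kappa)^{\kappa+1}$. For $k=\lceil(1+\delta)\kappa\rceil$ there is a constant $\vartheta<1$ with $(\kappa+1)/k\le\vartheta$ for large $n$. Hence $km^{1/k}/n=O((\kappa/n)^{1-\vartheta})\to0$, and Theorem \ref{upper} applies. If instead $k\le(1-\delta)\kappa$, the matrix $B_{n,\kappa}$ gives $\|X\|=1$ and $\max_{j\le k}\|X_j\|\le1-\delta+o(1)$.
\end{proof}

A feature of \eqref{AC} stressed in \cite{AC} is that it uses very few moments of the entries of $B$. One might hope to pass the first threshold by using more of them. No bounded number is enough.

\begin{prop}\label{moments}
For every $d\ge1$ and $c>0$ there are, for large $n$, an integer $m\le cn$ and two Hermitian contractions in $M_m(\C)\otimes M_n(\C)$ with the following properties. Their $n\times n$ blocks have exactly the same joint moments up to order $d$ with respect to $\tr$. With either of them as $B$, the largest eigenvalue of $X=AUBU^*A$ converges almost surely, and the two limits are different.
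\end{prop}
\begin{proof}
Fix an integer $s>\max(2,d,1/c)$, put $m=\lfloor n/s\rfloor$, and write $\C^n=(\C^m\otimes\C^s)\oplus\C^{n-ms}$. For $\varphi\in\mathbb R$ let $D_\varphi=\diag(\cos(\varphi+2\pi a/s))_{a=1}^s$. Let $B$ have the blocks
$$b_{il}=(E_{li}\otimes D_\varphi)\oplus0\qquad(1\le i,l\le m).$$
Apart from a zero summand, $B$ is the tensor product of a flip and $D_\varphi$, so it is a Hermitian contraction. The trace of a word of length $j$ in the blocks depends on $\varphi$ only through $\Tr D_\varphi^j$. This is a trigonometric polynomial of degree at most $j$ with period $2\pi/s$, so it is constant for $j\le d$.

Let $u^{(1)},\ldots,u^{(s)}\in\C^m$ be the components of $u$ in $\C^m\otimes\C^s$. Then
$$u^*Bu=\sum_{a=1}^s\cos(\varphi+2\pi a/s)\,u^{(a)}u^{(a)*}.$$
By \eqref{conc}, the Gram matrix of these $s$ vectors tends to $s^{-1}1_s$ almost surely. Thus $\lambda_1(X)$ tends to $1/s$ for $\varphi=0$, and to $\cos(\pi/s)/s$ for $\varphi=\pi/s$.
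\end{proof}

\section{Applications to Random Matrices}

The step behind \eqref{AC} is the replacement of $ABA$ by $AB'A$, where $B'=(\operatorname{id}\otimes\tr)(B)$. We can now measure its error in terms of the partial transpose $B^\Gamma=\sum_{i,l}B_{il}\otimes E_{li}$.

\begin{cor}
Fix $k\ge2$ and suppose that $m=o(n^k)$. Let $A=1_m\otimes E_{11}$, and let $B\in M_m(\C)\otimes M_n(\C)$ be a deterministic Hermitian contraction. Almost surely,
$$\frac{\|B^\Gamma\|}{n}-o(1)\le\|AUBU^*A-AB'A\|\le(k-1)\frac{\|B^\Gamma\|}{n}+o(1).$$
In particular, the error is $\|B^\Gamma\|/n+o(1)$ when $m=o(n^2)$. The constant $k-1$ cannot be lowered.
\end{cor}
\begin{proof}
Apply Theorem \ref{upper} to $P=xyx$ and the contraction $D=(B-B'\otimes1)/2$. Since $\sum_iD_{ii}=0$, we have $\sum D_{il}\otimes\partial_{z_i}z_l=\sum D_{il}\otimes z_l\partial_{z_i}$. On $\C^m\otimes H_{j-1}=\C^m\otimes\operatorname{Sym}^{j-1}(\C^n)$, this is the restriction of a sum of $j-1$ copies of $D^\Gamma$, and for $j=2$ it is $D^\Gamma$ itself. The inequalities follow from \eqref{reduced} and $\|2D^\Gamma-B^\Gamma\|\le1$.

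For $B=B_{n,k-1}$ with $m=\binom{n+k-2}{k-1}=o(n^k)$, we have $B'=1/n$, so the error tends to $1$. Here $B^\Gamma=\Lambda^*\Lambda/(k-1)$ in bidegree $(k-1,1)$, so $\|B^\Gamma\|\le(n+k)/(k-1)$ by \eqref{beta}.
\end{proof}

\begin{ejem}
Let $N=N(n)$ be arbitrary. Let $a_1,\ldots,a_N\in M_n(\C)$ be Hermitian contractions such that $A=\diag(a_1,\ldots,a_N)$ satisfies \eqref{compact}, and let $b_1,\ldots,b_N\in M_n(\C)$ satisfy $\sum_ib_ib_i^*\le1$. Following \cite{AC}, let $B$ have first row $(b_1,\ldots,b_N)$ and zeros elsewhere. The $(1,1)$ block of $(UBU^*)A(UBU^*)^*$ is
$$X=\sum_{i=1}^N(Ub_iU^*)a_i(Ub_iU^*)^*.$$
Here $m=1$. With $G=(\tr(b_i^*b_l))_{i,l\le N}$, part 3 of Theorem \ref{upper} and \eqref{AC} give
$$\sup_i\big|\lambda_i^\pm(X)-\lambda_i^\pm\big(\sqrt G\,A\sqrt G\big)\big|\to0\quad\text{almost surely}.$$
So this formula of \cite{CHS,AC} holds with no restriction on the number of summands.
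\end{ejem}

\begin{ejem}
Let $m=N=n$, let $A=1_n\otimes a$ with $a=\diag(1,2^{-1},\ldots,2^{1-n})$, and let $B=F$ be the flip. Since $F'=1/n$, formula \eqref{AC} predicts that $X=AUBU^*A$ has norm $1/n$. But $(1\otimes U)F(1\otimes U^*)=(U^*\otimes1)F(U\otimes1)$, so $X$ is unitarily equivalent to $(a\otimes a)F$ for every $U$. Its eigenvalues are
$$4^{-i}\quad(0\le i<n),\qquad\pm2^{-i-l}\quad(0\le i<l<n).$$
Thus $X$ has a discrete limiting spectrum, and the prediction misses all of its nonzero points.
\end{ejem}

\begin{ejem}
We end by illustrating the cancellation in \eqref{count}. Take $B=B_{n,2}$ in the setting of Section 3.4, with $m=\binom{n+1}2$, $k=3$ and $x=1/4$. By \eqref{sl2}, $\Lambda$ is surjective and the nonzero eigenvalues of $\Lambda^*\Lambda$ are at least $n$. So, by \eqref{lap}, each point of $\Sigma_3$ is either $O(1/n)$ or at least $1/2$. For $j=2,3$ and large $n$, $\#_x(X_j)$ is the dimension of the space of polynomials of bidegree $(1,j-2)$. The counts for $j=0,1,2,3$ are therefore $0,0,n,n^2$, and \eqref{count} gives
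$$\#_x(X)=n^2-(n-1)n=n.$$
This agrees with \eqref{exact}, by which the nonzero eigenvalues of $X$ are $1$, with multiplicity one, and $1/2$, with multiplicity $n-1$.
\end{ejem}

\end{document}
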